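\documentclass[letterpaper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\cost}{\mathcal{E}}
\newcommand{\TT}{\mathcal{T}}
\DeclareMathOperator{\diam}{diam}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\begin{document}
\title{The Price of Curing Epidemics Blindly on Bounded-Degree Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An epidemic has infected all $N$ nodes of a connected graph of bounded degree, and we must cure it with a limited budget, without ever observing it. Hoffmann and Caramanis showed that this is expensive on a binary tree, where the infection has exponentially many escape routes. We ask whether blindness costs anything when the graph does not branch, and whether the tree is the worst case. We prove that if every balanced cut has at least $b$ edges, then curing in polynomial expected time needs a budget of order $b\log(N/b)$, provided the smallest such cut is small compared to $N$. On lines and grids of fixed dimension, the required budget is $\Theta(W\log N)$, where $W$ is the {\sc CutWidth}. At the other extreme, for fixed maximum degree $\Delta\ge3$, a budget of order $W\sqrt{\log N}\,\exp\sqrt{\log(\Delta-1)\log N}$ is always sufficient, and is necessary for an infinite family of graphs. The complete binary tree needs $\Theta(2^{\sqrt{\log_2N}}\log N)$, which closes the gap between the known polylogarithmic lower bound and $N^{c}$ upper bound. All our lower bounds come from one comparison between the epidemic and a product measure whose intensity is moved along the edges.
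\end{abstract}

\section{Introduction}

Many treatment campaigns follow a timetable. Machines are reimaged and villages receive medication in an order fixed in advance, because finding out who is infected is too slow or too expensive. A timetable can use the structure of the network, for instance by sweeping across it from one side to the other. It cannot react when the infection slips past the sweep.

Hoffmann and Caramanis \cite{HC} call this setting \emph{Blind Curing}. They study it on the complete binary tree, and show that a budget which is ample under complete information becomes hopeless. Their argument relies on branching: an infection that reaches the root can go in so many directions that most of them are unprotected.

This explanation says nothing about a line. With complete information, a line is cured in linear expected time by treating the leftmost infected node at rate $2$. A blind planner knows that the infection can only come back along one route, and can revisit old ground to remove whatever was missed. Is a constant budget still enough? More generally, \emph{does blindness cost anything without branching, and is the tree the graph on which it costs the most?}

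We answer both questions for graphs of bounded degree. Blindness costs a logarithmic factor on the line and on every grid of fixed dimension. The tree is close to the worst case, but some graphs of logarithmic {\sc CutWidth} need a budget larger by a factor $\sqrt{\log N}$, and none needs more. In each of these cases we find the budget up to a constant factor.

\subsection{Related Work and Background}

Two measures of the bottlenecks of a graph appear in our results.

\begin{definition}
Let $G=(V,E)$ have $N$ nodes. The \textbf{cut} of a set of nodes is the number of edges leaving it. The {\sc CutWidth} $W$ is the minimum, over all orderings of $V$, of the largest cut of an initial segment. The \textbf{balanced cut} $b$ is the smallest cut of a set containing between $N/3$ and $2N/3$ nodes.
\end{definition}

Clearly $b\le W$. Under complete information, Drakopoulos, Ozdaglar and Tsitsiklis \cite{DOT14} cure any graph of maximum degree $\Delta$ in expected time $O(N/r)$ with any budget $r\ge\max\{4W,16\Delta\log_2N\}$. Yi et al.\ \cite{Yi} give a computationally efficient version at a polylogarithmic cost in budget. In \cite{DOT17}, a budget of order $W$ is shown to be necessary when $W$ is linear in $N$, and it is observed that the square grid needs a budget of order $\sqrt N$ because of its balanced cut. Without information, the static allocation of Borgs, Chayes, Ganesh and Saberi \cite{BCGS} cures every bounded-degree graph with budget $O(N)$.

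The closest work to ours is \cite{HC}. For Blind Curing of the binary tree, it proves that polylogarithmic budgets lead to expected time $\Omega(e^{\log^2N})$, and that budget $O(e^{4/c}N^c)$ gives linear expected time for every constant $c>0$. Formally optimizing $c$ already suggests the scale $e^{O(\sqrt{\log N})}$. We know of no stronger lower bound for the tree, and of no lower bound separating blind from informed strategies on lines or grids. Our strategies refine the buffer zone of \cite{HC} by grading the curing rates, and move the buffers like the searchers in the node search game \cite{KP}.

Our lower bound borrows two ideas from the theory of the contact process. Comparing avoidance probabilities with those of an explicit measure goes back to Holley and Liggett \cite{HL}; see also \cite{LS} for domination of product measures. Splitting a spanning tree into connected pieces is a standard way to prove long survival on finite graphs \cite{MMVY}. These works have a constant curing rate, whereas a strategy can concentrate its entire budget wherever it likes.

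\section{Model and main contributions}

Throughout, $\Delta\ge3$ is fixed, $d=\Delta-1$, and $G$ is connected with maximum degree at most $\Delta$. Logarithms are natural unless a base is shown, and $x_+=\max\{x,0\}$. The positive constants $c,C$, and those in asymptotic notation, depend only on $\Delta$ unless we say otherwise.

\subsection{The controlled SI model}

We work in continuous time, as in \cite{DOT14}; this is the limit of vanishing time steps taken in \cite{HC}. Each infected node infects each neighbor at rate $1$. At time $t$, node $v$ is cured at rate $\rho_v(t)\ge0$, subject to the \textbf{budget} constraint $\sum_v\rho_v(t)\le r$. Cured nodes can be reinfected. The infected set is $\xi_t$, with $\xi_0=V$, and the \textbf{curing time} is $T=\inf\{t:\xi_t=\emptyset\}$.

\subsection{Blind Curing}

\begin{definition}
A \textbf{blind strategy} is a measurable schedule $(\rho_v(t))_{v\in V,\,t\ge0}$, possibly random, chosen independently of the epidemic.
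\end{definition}

By conditioning on the schedule, it suffices to prove lower bounds for deterministic ones. For those we use the graphical construction \cite{Liggett}. Each directed edge carries a Poisson process of \textbf{arrows} of rate $1$, and each node $v$ carries a Poisson process of \textbf{cure marks} of rate $\rho_v(t)$, all independent. An \textbf{infection path} moves forward in time, changes node only along arrows, and meets no cure mark. Then $v\in\xi_t$ exactly when an infection path defined on $[0,t]$ ends at $v$. Deleting arrows or adding cure marks can only shrink $\xi_t$.

\subsection{Main contributions}

Our first result assumes nothing about the growth of the graph.

\begin{theorem}[A logarithmic price]\label{th:log}
For every $\varepsilon\in(0,\frac12]$ there is $K_0=K_0(\varepsilon,\Delta)$ such that the following holds. If $N/b\ge K_0$, then every blind strategy with budget
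\[
r\le\frac{\varepsilon}{200}\,b\log\frac Nb
\]
has $\E[T]\ge\exp(N^{1-\varepsilon})$.
\end{theorem}

\begin{theorem}[Lines and grids]\label{th:grid}
Fix $\nu\ge1$, and let $G$ be an $n_1\times\dots\times n_\nu$ grid with longest side $n_1$ and $N$ large. With constants depending only on $\nu$:
\begin{enumerate}
\item[(a)] some blind strategy with budget $CW\log N$ has $\E[T]=O(n_1\log N)$;
\item[(b)] every blind strategy with budget $cW\log N$ has $\E[T]\ge\exp(\sqrt N)$.
\end{enumerate}
\end{theorem}

For graphs that branch, the relevant scale is
\[
\Gamma(N)=d^{\sqrt{\log_dN}}=\exp\sqrt{\log d\,\log N}.
\]
It grows faster than any power of $\log N$, so $e^{\Gamma(N)}$ is superpolynomial.

\begin{theorem}[The worst case]\label{th:worst}\leavevmode
\begin{enumerate}
\item[(a)] On every $G$ with $N$ large, some blind strategy with budget $CW\sqrt{\log N}\,\Gamma(N)$ has $\E[T]=O(N\log N/W)$.
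\item[(b)] There are arbitrarily large connected graphs of maximum degree $\Delta$ with $W=O(\log N)$ on which every blind strategy with budget $c(\log N)^{3/2}\,\Gamma(N)$ has $\E[T]\ge e^{\Gamma(N)}$.
\end{enumerate}
\end{theorem}

\begin{theorem}[The complete tree]\label{th:tree}
Let $G$ be the complete $d$-ary tree, with $N$ large.
\begin{enumerate}
\item[(a)] Some blind strategy with budget $C\,\Gamma(N)\log N$ has $\E[T]\le N^{1+o(1)}$.
\item[(b)] Every blind strategy with budget $c\,\Gamma(N)\log N$ has $\E[T]\ge e^{\Gamma(N)}$.
\item[(c)] For fixed $\theta\in(0,1)$, the infimum of $\E[T]$ over blind strategies with budget $\Gamma(N)^\theta$ is $\exp(N^{1-\theta^2+o(1)})$.
\end{enumerate}
\end{theorem}

{\bf Interpreting the results.} The table compares the budgets for curing in polynomial expected time. The middle column follows from \cite{DOT14} and from the strategy for the line described in the introduction.
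\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lll}
\hline
Graph & Complete information & Blind\\
\hline
Line & $O(1)$ & $\Theta(\log N)$\\
Square grid & $O(\sqrt N)$ & $\Theta(\sqrt N\log N)$\\
Complete binary tree & $O(\log N)$ & $\Theta(2^{\sqrt{\log_2N}}\log N)$\\
Theorem \ref{th:worst}(b), $\Delta=3$ & $O(\log N)$ & $\Theta(2^{\sqrt{\log_2N}}(\log N)^{3/2})$\\
\hline
\end{tabular}
\end{center}
For the polylogarithmic budgets considered in \cite{HC}, Theorem \ref{th:tree}(c) raises the lower bound on the expected time from $e^{\log^2N}$ to $\exp(N^{1-o(1)})$.

{\bf Proof Idea.} An informed strategy maintains a sharp border between infected and cured nodes, and pays for one cut. A blind strategy can only make infection unlikely. Halfway through the campaign, the probability of infection has to fall from a constant on one side of the graph to a very small value on the other. We show that the strategy pays for every step of this descent: a drop by a factor $e^g$ across an edge costs about $e^g-1$.

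\begin{definition}
For $H>0$ and $0<\eta\le\alpha\le\frac12$, an \textbf{$(H,\alpha,\eta)$-ramp} is a function $h:V\to[0,H]$ which equals $H$ on at least $(\alpha-\eta)N$ nodes and is positive on at most $(\alpha+\eta)N$ nodes. Its \textbf{cost} is
\[
\cost(h)=\sum_{uv\in E}\left(e^{|h_u-h_v|}-1\right).
\]
\end{definition}

All our lower bounds follow from Theorem \ref{th:general}, which says that, in a suitable range of parameters, blind curing is slow if every ramp costs at least $100r$.

\section{Proof sketch}

\subsection{Lower bounds}

The probabilities that individual nodes are infected are not enough for a proof. They do not distinguish a graph in which half the nodes are infected from a graph which is entirely cured with probability $\frac12$. We therefore compare the epidemic with a set in which nodes are present \emph{independently}, node $v$ having intensity $m_v$.

\begin{description}
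\item[Step 1 (Section \ref{sec:transport}):] The comparison survives if we move intensity along the edges at bounded speed. Curing reduces the intensities, and keeps the nodes independent because the strategy is blind.
\item[Step 2 (Section \ref{sec:refill}):] Moving intensity does not create any. To create some, we split the graph into connected cells. A cell which has received enough intensity, and which the strategy neglects for a while, becomes fully infected.
\item[Step 3 (Sections \ref{sec:potential} and \ref{sec:general}):] We follow a potential which is essentially $\sum_v\log m_v$. Curing lowers it at rate $O(r)$, wherever the budget is spent. Moving intensity downhill raises it at a rate proportional to the cost of a ramp. If ramps are expensive, the potential is trapped above a fixed level.
\item[Step 4 (Section \ref{sec:ramps}):] We bound the cost of ramps on each family of graphs. This step is deterministic.
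\end{description}

\subsection{Upper bounds}

Curing at rate about $d^{J-j}$ at distance $j<J$ from a node costs $O(Jd^J)$, and long infection paths then visit that node at rate only $O(d^{-J^2})$. For $J\approx\sqrt{\log_dN}$, the node is as good as deleted. We sweep the graph with such guarded nodes in Appendix \ref{app:upper}.

\section{Proof of the general lower bound}

In this section we fix a deterministic schedule with budget $r\ge1$, and write $\ell=\log(N/r)$. We assume that $3\le H\le\ell$, that $0<\eta\le\alpha\le\frac12$, and that
\begin{gather}
\text{every $(H,\alpha,\eta)$-ramp costs at least }100r,\label{eq:A1}\\
N/r\ \ge\ C_0\,\eta^{-3}\ell^6e^H\min\{e^H,\diam G\},\label{eq:A2}
\end{gather}
where $C_0=C_0(\Delta)$ is large. We use the following parameters:
\begin{gather*}
k=\alpha N,\qquad \mu=\tfrac12e^{-H},\qquad \lambda=\log(1+1/\mu),\qquad \gamma=\frac{\eta N}{21\lambda},\qquad L=\lceil6\ell\rceil,\qquad p=3e^{-L/3},\\
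M=\left\lceil\frac{2NL}{\mu\gamma}\right\rceil,\qquad D=\min\{\Delta M,2\diam G\},\qquad s=2L\big(D+L+\log(\Delta M)\big),\qquad a=\frac{rs}{\lambda}.
\end{gather*}
Here $k$ is the level near which the potential will be trapped, $\gamma$ is a tolerance, $M$ is the size of a cell, and $s$ is the length of a phase.

We have $H\le\lambda\le H+1$, $p\le3(r/N)^2$, $M=O(\eta^{-1}\ell^2e^H)$ and $s=O(\eta^{-1}\ell^3\min\{e^H,\diam G\})$. Since also $s\ge\lambda$, assumption \eqref{eq:A2} gives
\begin{equation}\label{eq:par}
8\Delta Mrs\le\gamma,\qquad p\Delta N\le r\le a.
\end{equation}
In particular $M\le N$, $2rs\le\gamma$, $16a\le\gamma$ and $p\le\frac14$. By Proposition \ref{pr:cells} in the appendix, we can partition $V$ into \textbf{cells}. Each has between $M$ and $\Delta M$ nodes and induces a connected subgraph of diameter at most $D$.

\subsection{Intensity can be moved along the edges}\label{sec:transport}

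\begin{definition}
A \textbf{profile} is a vector $m\in[0,1]^V$, and $m(B)=\sum_{v\in B}m_v$. The random set $\Pi(m)$ contains each $v$ independently with probability $1-e^{-m_v}$. A random set $\xi$ \textbf{covers} a random profile $m$ if
\[
\p(\xi\cap B=\emptyset)\le\E\big[e^{-m(B)}\big]\qquad\text{for all }B\subseteq V.
\]
\end{definition}

Note that $\p(\Pi(m)\cap B=\emptyset)=e^{-m(B)}$ for a fixed profile. The next lemma lets us restart from a set of this form at the beginning of each phase.

\begin{lemma}\label{lem:chain}
Let $t<t'$. Suppose that for each fixed profile $x$, the epidemic started from $\Pi(x)$ at time $t$ covers a random profile $\Psi(x)$ at time $t'$. If $\xi_t$ covers $m$, then $\xi_{t'}$ covers $\Psi(m)$, where $\Psi$ is drawn independently of $m$.
\end{lemma}

\begin{proof}
Fix $B$. Let $\hat B$ be the set of nodes from which an infection path defined on $[t,t']$ leads to $B$. The schedule is deterministic, so $\hat B$ is independent of $\xi_t$. Taking $m$ independent of $\hat B$,
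\[
\p(\xi_{t'}\cap B=\emptyset)=\p(\xi_t\cap\hat B=\emptyset)\le\E\big[e^{-m(\hat B)}\big].
\]
For fixed $x$, the quantity $\E[e^{-x(\hat B)}]$ is the probability that the epidemic started from $\Pi(x)$ misses $B$ at time $t'$. By hypothesis it is at most $\E[e^{-\Psi(x)(B)}]$.
\end{proof}

In a \textbf{transport phase}, which lasts time $s$, the profile follows the equation
\begin{equation}\label{eq:ode}
\dot m_v=\sum_{u\sim v}(\psi_{uv}-\psi_{vu})-2\rho_v(t)m_v,\qquad
\psi_{uv}=\min\left\{\frac{m_u}2,\ \frac{|E|}{\mu}(m_u-m_v)_+\right\}.
\end{equation}
The second term in the minimum makes the right-hand side Lipschitz in $m$, so there is a unique absolutely continuous solution. It stays in $[0,1]^V$, because nothing leaves a node with $m_v=0$ and nothing enters a node with $m_v=1$.

\begin{lemma}\label{lem:transport}
Let $m(t)$ solve \eqref{eq:ode}. The epidemic started from $\Pi(m(t_0))$ at time $t_0$ covers $m(t)$ at every time $t\ge t_0$.
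\end{lemma}

\begin{proof}
Let $y_t(B)$ be the probability that the epidemic misses $B$ at time $t$. This event begins when the only infected node of $B$ is cured, and ends when a node of $B$ is infected from outside. Therefore $\dot y_t=\mathcal A_ty_t$, where
\[
(\mathcal A_ty)(B)=\sum_{v\in B}\rho_v(t)\big(y(B\setminus\{v\})-y(B)\big)+\sum_{v\in B,\ u\notin B,\ u\sim v}\big(y(B\cup\{u\})-y(B)\big).
\]
Let $z_t(B)=e^{-m(B)}$, with $m=m(t)$. On $[0,1]$ we have $e^x-1\le2x$ and $1-e^{-x}\ge x/2$. Hence
\begin{align*}
\frac{(\mathcal A_tz_t)(B)}{z_t(B)}&=\sum_{v\in B}\rho_v(e^{m_v}-1)-\sum_{v\in B,\ u\notin B,\ u\sim v}(1-e^{-m_u})\\
&\le\sum_{v\in B}2\rho_vm_v-\sum_{v\in B,\ u\notin B,\ u\sim v}\psi_{uv}\ \le\ -\dot m(B).
\end{align*}
The last step holds because flows inside $B$ cancel and flows out of $B$ are nonnegative. So $\dot z_t\ge\mathcal A_tz_t$, and $z_{t_0}=y_{t_0}$. The off-diagonal entries of $\mathcal A_t$ are nonnegative, and Proposition \ref{pr:compare} gives $y_t\le z_t$.
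\end{proof}

\subsection{A neglected cell fills up again}\label{sec:refill}

A \textbf{refill phase} also lasts time $s$. The \textbf{dose} $\delta_v$ of a node is the integral of $\rho_v$ over the phase. A cell $Q$ is \textbf{ripe} if $m(Q)\ge L$ at the start of the phase and $\sum_{v\in Q}\delta_v\le\frac14$. At the end of the phase we update the profile as follows.
\begin{itemize}
\item Independently for each ripe cell, we set $m=1$ on the cell with probability $1-p$. Otherwise we set $m=0$ on it, and call it \textbf{erased}.
\item On every other cell, we replace $m_v$ by $m_ve^{-2\delta_v}$.
\end{itemize}

\begin{lemma}\label{lem:refill}
The epidemic started from $\Pi(m)$ at the beginning of a refill phase covers the updated profile at its end.
\end{lemma}

\begin{proof}
Delete all arrows except those with both ends in the same ripe cell. The cells now evolve independently, and so do their updates. It is therefore enough to consider a nonempty set $B$ inside one cell $Q$. If $Q$ is not ripe, apply Lemma \ref{lem:transport} to the graph with no edges.

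Suppose $Q$ is ripe. Call a node a seed if it is infected at the start and has no cure mark during the phase. The probability that $Q$ has no seed is at most
\[
\prod_{v\in Q}\left(1-e^{-1/4}m_v/2\right)\le e^{-L/3}.
\]
The probability that $Q$ has $L$ or more cure marks is at most $4^{-L}$. If it has fewer, split the phase into $L$ equal intervals; one of them contains no cure mark in $Q$. Condition on the initial set and the cure marks, and choose a seed and such an interval. The time needed to follow arrows along a fixed shortest path in $Q$ is a sum of at most $D$ independent exponential variables of mean $1$. By a Chernoff bound and a union bound, the seed fails to infect all of $Q$ in the interval with probability at most
\[
\Delta M\cdot2^De^{-s/(2L)}\le e^{-L}.
\]
Thus, with probability at least $1-p$, the whole cell is infected at some moment. In that case, $B$ can be missed at the end only if each of its nodes has a cure mark during the phase. So the probability of missing $B$ is at most
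\[
p+4^{-|B|}\le p+(1-p)e^{-|B|},
\]
where we used $1-p\ge\frac34\ge\frac e4$.
\end{proof}

\subsection{The potential rises when every ramp is expensive}\label{sec:potential}

\begin{definition}
Let $\phi(x)=\lambda^{-1}\log(1+x/\mu)$. The \textbf{potential} of a profile is $\Phi=\sum_v\phi(m_v)$, and its \textbf{excess} is $X=\Phi-m(V)$.
\end{definition}

The function $\phi$ is concave, with $\phi(0)=0$ and $\phi(1)=1$. Each node therefore contributes between $0$ and $1$ to the excess, and contributes nothing if $m_v\in\{0,1\}$.

\begin{lemma}\label{lem:loss}
A transport phase lowers $\Phi$ by at most $2a$. A refill phase in which $Z$ cells are erased lowers $\Phi$ by at most $2a+\Delta MZ$, and always ends with $X\le\gamma$.
\end{lemma}

\begin{proof}
Since $x\phi'(x)\le1/\lambda$, equation \eqref{eq:ode} gives
\begin{equation}\label{eq:drift}
\dot\Phi\ \ge\ \frac1\lambda\sum_{uv\in E:\ m_u>m_v}\frac{\psi_{uv}\,(m_u-m_v)}{(m_u+\mu)(m_v+\mu)}\ -\ \frac{2r}\lambda.
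\end{equation}
This proves the first claim. For the same reason, multiplying $m_v$ by $e^{-2\delta_v}$ lowers $\phi(m_v)$ by at most $2\delta_v/\lambda$, and $\sum_v\delta_v\le rs$. A ripe cell loses nothing unless it is erased, and then it loses at most $\Delta M$.

After the update, ripe cells have no excess. At most $4rs$ cells have total dose above $\frac14$. Every remaining cell has $m(Q)<L$, and hence excess at most $L/\mu$, since $\phi(x)\le x/\mu$. So $X\le4rs\Delta M+NL/(\mu M)\le\gamma$.
\end{proof}

\begin{lemma}\label{lem:gain}
If a transport phase starts with $X\le\gamma$ and $k-\gamma\le\Phi\le k$, then it raises $\Phi$ by at least $6a$.
\end{lemma}

\begin{proof}
The total intensity $m(V)$ is at least $k-2\gamma$ at the start, and falls at rate at most $2r$. It therefore stays at least $k-3\gamma$. Consider a time at which $\Phi\le k+\gamma$. Then $m(V)\le k+\gamma$ and $X\le4\gamma$. Define
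\[
\tilde m_v=\min\{\tfrac12,\max\{\mu,m_v\}\},\qquad h_v=\log(\tilde m_v/\mu)\in[0,H].
\]

We first check that $h$ is a ramp. We have $\phi(\frac12)\ge1-\frac{\log2}\lambda\ge\frac34$, so concavity gives $\phi(x)\ge\frac32x$ on $[0,\frac12]$. It follows that, for $x\in[0,1]$,
\[
\mathbf 1[x\ge\tfrac12]\ \ge\ x-2(\phi(x)-x),\qquad\qquad \mathbf 1[x>\mu]\ \le\ x+5\lambda(\phi(x)-x).
\]
For the second inequality, note that its right-hand side is nonnegative and concave, equals $1$ at $x=1$, and is at least $\frac53\lambda\phi(\mu)=\frac53\log2>1$ at $x=\mu$. Summing over the nodes,
\[
|\{h=H\}|\ge k-11\gamma,\qquad|\{h>0\}|\le k+\gamma+20\lambda\gamma.
\]
Since $\eta N=21\lambda\gamma$, the function $h$ is an $(H,\alpha,\eta)$-ramp. By \eqref{eq:A1}, $\cost(h)\ge100r$.

Now take an edge with $h_u>h_v$. Then $m_u\ge\tilde m_u>\tilde m_v\ge\max\{m_v,\mu\}$. If $\psi_{uv}=m_u/2$, its term in the sum in \eqref{eq:drift} is
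\[
\frac12\cdot\frac{m_u}{m_u+\mu}\cdot\frac{m_u-m_v}{m_v+\mu}\ \ge\ \frac18\cdot\frac{\tilde m_u-\tilde m_v}{\tilde m_v}=\frac{e^{h_u-h_v}-1}8.
\]
Otherwise $m_u-m_v\le\mu/|E|$, so $e^{h_u-h_v}-1\le1/|E|$. All edges of this second kind contribute at most $1$ to $\cost(h)$. Therefore
\[
\dot\Phi\ge\frac{100r-1}{8\lambda}-\frac{2r}\lambda\ge\frac{6r}\lambda
\]
at almost every time with $\Phi\le k+\gamma$. Either $\Phi$ gains $6a$ during the phase, or it reaches $k+\gamma$ and does not go back below it. In the latter case it gains at least $\gamma\ge6a$.
\end{proof}

\subsection{A general Blind Curing bound}\label{sec:general}

\begin{theorem}\label{th:general}
Let $r\ge1$, $\ell=\log(N/r)$, $3\le H\le\ell$ and $0<\eta\le\alpha\le\frac12$. If \eqref{eq:A1} and \eqref{eq:A2} hold, then every blind strategy with budget $r$ satisfies
\[
\p(T\le t)\le(t+3)e^{-\omega}\quad\text{for all }t\ge0,\qquad\text{where }\ \omega=c\,\eta^2\ell^{-3}e^{-H}N.
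\]
In particular, $\E[T]\ge\frac14e^\omega-2$.
\end{theorem}

\begin{proof}
It suffices to prove the bound with $\omega=\gamma/(2\Delta M)$, which has the stated order. Start from the profile $m\equiv1$, which $\xi_0=V$ covers. A round is a transport phase followed by a refill phase. By Lemmas \ref{lem:chain}, \ref{lem:transport} and \ref{lem:refill}, $\xi_{2sj}$ covers the profile after $j$ rounds. Let $\Phi_j$ be the potential of that profile. Its excess is at most $\gamma$, by Lemma \ref{lem:loss}.

Given the earlier rounds, the number $Z$ of cells erased in the next round is binomial with at most $N/M$ trials and parameter $p$. By \eqref{eq:par},
\[
\E[e^Z]\le e^{2pN/M}\le e^{4a/(\Delta M)}.
\]
Let $Y_j=\exp\big((k-\Phi_j)/(\Delta M)\big)$, and let $\sigma$ be the first $j$ with $\Phi_j<k-\gamma$. For $j<\sigma$ there are two cases.
\begin{itemize}
\item If $\Phi_j\le k$, then $\Phi_{j+1}\ge\Phi_j+4a-\Delta MZ$ by Lemmas \ref{lem:loss} and \ref{lem:gain}. The conditional mean of $Y_{j+1}$ is at most $Y_j$.
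\item If $\Phi_j>k$, then $\Phi_{j+1}\ge k-4a-\Delta MZ$. The conditional mean of $Y_{j+1}$ is at most $e^{8a/(\Delta M)}\le e^\omega$.
\end{itemize}
Since $Y_0\le1$, we get $\E[Y_{j\wedge\sigma}]\le(j+1)e^\omega$. Since $Y_\sigma\ge e^{2\omega}$, it follows that $\p(\sigma\le j)\le(j+1)e^{-\omega}$.

If $\sigma>j$, the profile after $j$ rounds has $m(V)\ge k-2\gamma\ge\gamma\ge\omega$. Taking $B=V$ in the definition of covering,
\[
\p(\xi_{2sj}=\emptyset)\le(j+2)e^{-\omega}.
\]
Now take $j=\lceil t\rceil$. The bound on $\E[T]$ follows by choosing $t=(\frac12e^\omega-3)_+$.
\end{proof}

\section{Proof of the lower bounds for specific graphs}\label{sec:ramps}

\subsection{Every level of a ramp is a balanced cut}

\begin{proof}[Proof of Theorem \ref{th:log}]
Let $K=N/b$, $H=\frac\varepsilon2\log K$, $\alpha=\frac12$ and $\eta=\frac16$. We may take $r=Hb/100$. For a ramp $h$ and $0\le y<H$, the set $\{h>y\}$ has between $N/3$ and $2N/3$ nodes. Hence
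\[
\cost(h)\ge\sum_{uv\in E}|h_u-h_v|=\int_0^H\mathrm{cut}(\{h>y\})\,dy\ge Hb=100r.
\]
For large $K$ we have $r\ge1$ and $3\le H\le\ell\le\log K$. Condition \eqref{eq:A2} also holds, because $N/r=100K/H$ and $e^{2H}\le\sqrt K$. Theorem \ref{th:general} applies with
\[
\omega\ge cNK^{-\varepsilon/2}(\log K)^{-3}\ge2NK^{-\varepsilon}\ge2N^{1-\varepsilon}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:grid}(b)]
By Proposition \ref{pr:grid}, both $b$ and $W$ are of order $N/n_1$. Since $n_1\ge N^{1/\nu}$, the product $b\log(N/b)$ is of order $W\log N$. Apply Theorem \ref{th:log} with $\varepsilon=\frac12$.
\end{proof}

\subsection{Ramps are expensive where the graph branches}

For a ramp $h$, write $A_+=\{h=H\}$, $A_-=\{h=0\}$ and $J=\lfloor\sqrt{H/\log d}\rfloor$. At most $2\eta N$ nodes lie outside $A_+\cup A_-$.

\begin{lemma}\label{lem:paths}
Suppose we have $t$ pairs of random paths. In each pair, the two paths start at the same node, one ends in $A_+$, and the other ends in $A_-$. Suppose that for every edge $f$ and every $j\ge1$, the expected number of paths whose $j$th edge is $f$ is at most $\kappa d^{-j}$. Then
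\[
\cost(h)\ge\frac{\log d}{2\kappa}\,tJd^J.
\]
\end{lemma}

\begin{proof}
Let $g_f$ be the absolute difference of $h$ across $f$, and let $y_j=(J-j)_+\log d$. The differences along a pair of paths add up to at least $H$. On the $j$th edge of each path, use $g_f\le y_j+(g_f-y_j)_+$. Taking expectations,
\[
tH\le tJ(J-1)\log d+\kappa\sum_{f\in E}F(g_f),\qquad F(g)=\sum_{j\ge1}d^{-j}(g-y_j)_+.
\]
We have $F(0)=0$, and $F'(g)\le\sum_{j\ge J-g/\log d}d^{-j}\le2d^{-J}e^g$ almost everywhere. So $F(g)\le2d^{-J}(e^g-1)$. Since $H\ge J^2\log d$, we obtain $tJ\log d\le2\kappa d^{-J}\cost(h)$.
\end{proof}

\subsection{The complete tree}\label{sec:tree}

Let the tree have depth $n$, and set $q=\lceil\sqrt n\rceil$. Then $d^n\le N\le2d^n$ and $\Gamma(N)=\Theta(d^q)$. A single pair of paths in Lemma \ref{lem:paths} would give the answer up to a factor $\sqrt{\log N}$. To gain this factor, we choose a fraction $\alpha$ which cannot be approximated by adding and removing a few subtrees.

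\begin{lemma}\label{lem:treeramp}
Let $\alpha=1/(d+1)$, $\eta=d^{-4q}$ and $H\ge1$. For large $n$, every $(H,\alpha,\eta)$-ramp on the tree satisfies $\cost(h)\ge\min\{nd^q,\ cqJd^J\}$.
\end{lemma}

\begin{proof}
Assume $\cost(h)\le nd^q$, and let $\TT_v$ be the subtree rooted at $v$. If $v$ has depth at most $3q$, then $|\TT_v|\ge\frac12Nd^{-3q}\ge6\eta N$. Color such a node red if at least a third of $\TT_v$ is in $A_+$, and blue otherwise. If $v$ is blue, at least a third of $\TT_v$ is in $A_-$.

Let $R$ be the number of red nodes at depth $3q$, and let $N'$ be the size of a subtree rooted at that depth. A subtree meeting both $A_+$ and $A_-$ contributes at least $H\ge1$ to the cost, so at most $nd^q$ of these subtrees do. The other red ones avoid $A_-$, and the other blue ones avoid $A_+$. Therefore
\[
(R-nd^q)N'\le(\alpha+\eta)N,\qquad(d^{3q}-R-nd^q)N'\le(1-\alpha+\eta)N.
\]
Since $N/N'=d^{3q}+o(1)$, the fraction $x=Rd^{-3q}$ satisfies $|x-\alpha|\le2nd^{-2q}$.

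Let $\mathcal B$ be the set of edges whose ends have different colors, and let $i(f)$ be the depth of the lower end of $f$. Following the changes of color down from the root,
\[
x=\mathbf 1[\text{the root is red}]+\sum_{f\in\mathcal B}\pm\,d^{-i(f)}.
\]
Because $d\equiv-1\pmod{d+1}$, each number $d^j\alpha$ with $j\ge0$ is at distance exactly $\alpha$ from the integers. For $0\le j\le q$ and large $n$, this gives
\[
\frac\alpha2\le\mathrm{dist}(d^jx,\mathbb Z)\le\sum_{f\in\mathcal B:\ i(f)>j}d^{\,j-i(f)}.
\]
When we sum over $j$, each edge contributes at most $1$. So $|\mathcal B|\ge\alpha q/2$, and at least $\alpha q/(2d)$ nodes have a child of the other color.

For each such node $v$, both $A_+$ and $A_-$ occupy at least a fraction $1/(3(d+1))$ of $\TT_v$. Take the paths from $v$ to a uniform node of $A_+\cap\TT_v$ and to a uniform node of $A_-\cap\TT_v$. A given edge can be the $j$th edge only for one starting node $v$, and the subtree below that edge has at most $d^{-j}|\TT_v|$ nodes. Lemma \ref{lem:paths} applies with $\kappa=6(d+1)$.
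\end{proof}

\begin{proof}[Proof of Theorem \ref{th:tree}(b) and of the lower bound in (c)]
Take $\alpha$ and $\eta$ as in Lemma \ref{lem:treeramp}. For (b), let $H=(n-20q)\log d$. Then $J\ge\sqrt n-12$ for large $n$, so every ramp costs $\Omega(nd^q)$. Thus \eqref{eq:A1} holds with $r=cnd^q$ for a small $c$.

The other hypotheses hold whenever $1\le r\le n^2d^q$. Indeed, $N/r\ge d^{n-q}/n^2\ge e^H$, while the right-hand side of \eqref{eq:A2} is $O(n^7d^{n-8q})$, because $\ell$ and the diameter are $O(n)$. Theorem \ref{th:general} gives $\omega=\Omega(d^{12q}/n^3)$, which exceeds $2\Gamma(N)$ for large $n$.

For (c), let $r=\Gamma(N)^\theta$ and $H=(\theta\sqrt n+1)^2\log d$. Then $J\ge\theta\sqrt n$, and Lemma \ref{lem:treeramp} gives \eqref{eq:A1} for large $n$. We have $e^H=N^{\theta^2+o(1)}$, while $r$, $\ell$, $1/\eta$ and the diameter are all $N^{o(1)}$. So $H\le\ell$, condition \eqref{eq:A2} holds, and $\omega=N^{1-\theta^2+o(1)}$.
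\end{proof}

\subsection{A graph which is harder than the tree}

\begin{proof}[Proof of Theorem \ref{th:worst}(b)]
Let $n$ be large and even, and $q=\lceil\sqrt n\rceil$. There is a cubic graph $G_0$ on $n$ nodes in which every set $S$ of at most $n/2$ nodes has cut at least $c_1|S|$, for an absolute constant $c_1>0$ \cite{Bollobas}. Subdivide each edge of $G_0$ once, and join the new node to the root of its own complete $d$-ary tree of depth $n$. Call the result $G$.

This graph has maximum degree $\Delta$ and diameter $O(n)$. Also $\log_dN=n+O(\log n)$, so $\Gamma(N)=\Theta(d^q)$. List the nodes outside the trees first, and then the trees one after the other in depth-first order. This shows that $W\le\frac92n+dn$.

Let $h$ be a ramp with $H=(n-20q)\log d$, $\alpha=\frac12$ and $\eta=d^{-4q}$. Call an edge of $G_0$ red if at least a quarter of its tree is in $A_+$, and blue if at least a quarter is in $A_-$. An edge may have both colors. It has at least one, since $2\eta N$ is less than half the size of a tree. As $|A_\pm|\ge(\frac12-\eta)N$, each color appears on at least a fraction $\frac13-o(1)$ of the edges.

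Let $S_+$ and $S_-$ be the sets of nodes of $G_0$ incident to a red edge and to a blue edge, respectively. Each has at least $n/4$ nodes, together they cover $G_0$, and no edge joins $S_+\setminus S_-$ to $S_-\setminus S_+$. If $|S_+\cap S_-|\le n/8$, both differences have at least $n/8$ nodes. The smaller one then sends at least $c_1n/8$ edges to $S_+\cap S_-$. In either case $|S_+\cap S_-|=\Omega(n)$.

For each $v\in S_+\cap S_-$, choose a red edge and a blue edge at $v$. Take the shortest paths from $v$ to a uniform node of $A_+$ in the tree of the first, and to a uniform node of $A_-$ in the tree of the second. Each edge of $G$ can be used by at most four of these paths. Each path has a given $j$th edge with probability at most $4d^{2-j}$. Lemma \ref{lem:paths} with $\kappa=16d^2$ gives
\[
\cost(h)=\Omega(nJd^J)=\Omega(n^{3/2}d^q).
\]
So \eqref{eq:A1} holds with $r=cn^{3/2}d^q$. The other hypotheses of Theorem \ref{th:general}, and the bound $\omega\ge2\Gamma(N)$, follow exactly as in Section \ref{sec:tree}.
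\end{proof}

\section{Conclusion}

On bounded-degree graphs, a blind strategy has to pay for a ramp where an informed one pays for a cut. This costs a logarithmic factor on lines and grids, so branching is not needed for information to matter. Branching can raise the price to order $\sqrt{\log N}\,\Gamma(N)$ times the {\sc CutWidth}, and no further. Our bounds match on grids, on complete trees and in the worst case. They do not determine the blind budget of every individual graph, and they do not cover unbounded degrees or noisy observations.

\appendix

\section{Complementary results}

\begin{proposition}\label{pr:cells}
For every integer $1\le M\le N$, the nodes of $G$ can be partitioned into sets of size between $M$ and $\Delta M$, each inducing a connected subgraph of diameter at most $\min\{\Delta M,2\diam G\}$.
\end{proposition}

\begin{proof}
A breadth-first spanning tree has diameter at most $2\diam G$. Root it at one of its leaves, so that each node has at most $d$ children. While at least $M$ nodes remain, remove a minimal descendant subtree with at least $M$ nodes. It has at most $1+d(M-1)$ nodes. Fewer than $M$ nodes are left at the end, and we add them to the last piece removed. Every piece is a subtree of the spanning tree.
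\end{proof}

\begin{proposition}\label{pr:grid}
An $n_1\times\dots\times n_\nu$ grid with longest side $n_1$ has $2N/(9n_1)\le b\le W\le\nu N/n_1$.
\end{proposition}

\begin{proof}
An initial segment of the lexicographic order cuts at most $N/n_1$ edges in each direction. For the lower bound, join each ordered pair of nodes by the path which corrects the coordinates one at a time, in order. Each edge lies on at most $Nn_1$ of these paths, and at least $2N^2/9$ of them cross any balanced cut.
\end{proof}

\begin{proposition}\label{pr:compare}
Let $A(t)$ be a bounded measurable matrix with nonnegative off-diagonal entries. If $w$ is absolutely continuous, $w(0)\le0$, and $\dot w\le A(t)w$ almost everywhere, then $w(t)\le0$ for all $t\ge0$.
\end{proposition}

\begin{proof}
The function $S=\sum_i(w_i)_+$ satisfies $S(0)=0$ and $\dot S\le KS$ almost everywhere, for a constant $K$ depending on $A$. Apply Gr\"onwall's inequality.
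\end{proof}

\section{Strategies achieving the upper bounds}\label{app:upper}

A schedule of finite duration \textbf{fails} if some infection path lasts for its whole duration. Otherwise it cures the graph, whatever the initial state. If it succeeds with probability $P$, repeating it forever gives an expected curing time of at most its duration divided by $P$.

\subsection{Guarding a node}

For a function $g:V\to[0,H]$, define the rates
\[
\pi_v=1+\sum_{u\sim v}e^{g_v-g_u}\quad\text{if }g_v>0,\qquad\qquad\pi_v=0\quad\text{otherwise}.
\]
A node $x$ with $g_x=H$ is \textbf{guarded} during $[t_0,t_1]$ if $\rho\ge\pi$ throughout $[t_0-H,t_1+H]$. A \textbf{breach} is an infection path defined on this longer interval which visits $x$ during $[t_0,t_1]$.

\begin{lemma}\label{lem:guard}
The probability of a breach is at most $4e^{-2H}\big(1+(t_1-t_0)\pi_x\big)$.
\end{lemma}

\begin{proof}
We may assume $\rho=\pi$. Let $y_v(t)$ be the probability that an infection path of duration $t$ ends at $v$ at a given time. Reversing time and arrows shows that this is also the probability that one starts from $v$ at a given time. We have $\dot y_v\le-\pi_vy_v+\sum_{u\sim v}y_u$.

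Let $z_v(t)=e^{-g_v}(1+e^{H-t})$. Then $z_v\ge1\ge y_v$ if $t=0$ or $g_v=0$. If $g_v>0$, then
\[
-\pi_vz_v+\sum_{u\sim v}z_u=-z_v\le\dot z_v.
\]
Proposition \ref{pr:compare}, applied to $y-z$ on $\{g>0\}$, gives $y_v(H)\le2e^{-g_v}$ for all $v$.

A breach is either at $x$ at time $t_0$, or enters $x$ along an arrow $u\to x$ during $(t_0,t_1]$. It extends for time $H$ before and after that moment, and these two extensions use independent parts of the graphical construction. Counting the expected number of such arrows by the Mecke formula \cite{LP}, the probability of a breach is at most
\[
y_x(H)^2+(t_1-t_0)\sum_{u\sim x}y_u(H)\,y_x(H)\le4e^{-2H}\big(1+(t_1-t_0)\pi_x\big).\qedhere
\]
\end{proof}

A \textbf{guard of radius $J$} at $x$ uses $g_v=\frac12(J-j)_+(J-j+1)\log d$, where $j$ is the distance from $v$ to $x$. Its height is $H_J=\frac12J(J+1)\log d$. There are at most $2d^j$ nodes at distance $j$, and for $j<J$ each has $\pi_v\le2\Delta d^{J-j}$. For guarding during an interval of length $t$, we obtain
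\begin{equation}\label{eq:guard}
\text{budget}\le4\Delta Jd^J,\qquad\p(\text{breach})\le8\Delta(1+t)\,d^{-J^2}.
\end{equation}

\subsection{Sweeping a graph}

A \textbf{sweep} with guard sets $X_1,\dots,X_k$ consists of stages $0,1,\dots,k+1$. These are consecutive closed intervals of equal length, at least the height of the guards. The nodes of $X_i$ are guarded during stage $i$, by applying their rates in stages $i-1$, $i$ and $i+1$. The rates of different guards are added.

\begin{lemma}\label{lem:sweep}
Let $V_1,\dots,V_k$ partition $V$, and let $U_i=V_{i+1}\cup\dots\cup V_k$. Suppose each $X_i$ contains $V_i$ and every node outside $U_i$ with a neighbor in $U_i$. If there is no breach, the sweep succeeds.
\end{lemma}

\begin{proof}
Suppose an infection path lasts for the whole sweep. It avoids $X_i$ during stage $i$. If it is in $U_{i-1}$ when that stage begins, it is therefore in $U_i$, and cannot leave $U_i$ during the stage. Since $U_0=V$ and $U_k=\emptyset$, induction gives a contradiction.
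\end{proof}

\begin{proof}[Proof of Theorem \ref{th:grid}(a)]
Let $X_i=V_i$ be the set of nodes with first coordinate $v_1=i$, and use stages of length $H=\log N$. The single function $g_v=(H-|v_1-i|)_+$ guards all of $X_i$. Its rates are at most $1+2\nu e$, and are supported on at most $(2H+1)N/n_1$ nodes. By Proposition \ref{pr:grid}, the budget is $O(W\log N)$. The sweep lasts $(n_1+2)\log N$. By Lemmas \ref{lem:guard} and \ref{lem:sweep}, it fails with probability $O(N\cdot N^{-2}\log N)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:worst}(a)]
Cut an ordering which attains the {\sc CutWidth} into $k=\lceil N/W\rceil$ consecutive blocks $V_i$ of at most $W$ nodes. Let $X_i$ be the smallest set allowed by Lemma \ref{lem:sweep}. Then $X_1=V_1$ and $|X_i|\le|V_i|+W$, so there are at most $2N$ guards in total. Give them radius $J$, and use stages of length $H_J$. By \eqref{eq:guard}, the budget is at most $24\Delta WJd^J$, and each guard is breached with probability at most
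\[
p_J=8\Delta(1+H_J)d^{-J^2}.
\]
For $J=\lceil\sqrt{\log_dN}\rceil+1$ we have $2Np_J=O(\Gamma(N)^{-2}\log N)=o(1)$. The budget is $O(W\sqrt{\log N}\,\Gamma(N))$, and the sweep lasts $(k+2)H_J=O(N\log N/W)$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{th:tree}(c)]
The depth-first order shows that the tree of depth $n$ has $W\le dn$. Use the previous sweep with $J=\lfloor\theta\sqrt n-n^{1/4}\rfloor$. For large $n$ its budget is at most $\Gamma(N)^\theta$, and $p_J=N^{-\theta^2+o(1)}$.

The event that a guard is not breached is increasing in the cure marks and decreasing in the arrows. By the Harris--FKG inequality for Poisson processes \cite[Chapter 20]{LP}, any two events with this monotonicity are positively correlated. The sweep therefore succeeds with probability at least $(1-p_J)^{2N}\ge\exp(-N^{1-\theta^2+o(1)})$. Its duration is polynomial in $N$.
\end{proof}

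\subsection{Saving a factor $\sqrt{\log N}$ on the tree}

The previous sweep gives every guard the same radius. On the tree, a failure inside a small subtree can be repaired by sweeping that subtree twice, so guards far from the root can be smaller.

\begin{proof}[Proof of Theorem \ref{th:tree}(a)]
Let the tree have large depth $n$, and set $q=\lceil\sqrt n\rceil$ and $\beta=\frac14d^{-2q}$. For $0\le j\le q$, we build a schedule $P_j$ for the complete tree of depth $jq$ which fails with probability at most $\beta$. Its duration $t_j$ is given by
\[
t_0=d^q,\qquad t_j=2(d^q+2)\,t_{j-1},\qquad\text{so that}\qquad t_j\le4^jd^{(j+1)q}\le d^{(j+3)q}.
\]
The schedule $P_0$ cures the single node at rate $1$, and fails with probability $e^{-d^q}\le\beta$.

For $j\ge1$, the nodes at depth $q$ are the roots of $d^q$ subtrees of depth $(j-1)q$. Number them in depth-first order. Run a sweep with stages of length $t_{j-1}$, in which $X_i$ consists of the $q$ proper ancestors of the root of subtree $i$. The guards have radius $J_j=\lceil\sqrt{(j+5)q}\rceil$, so their height is $O(q^2)$ and is less than $t_{j-1}$. During stage $i$, also run $P_{j-1}$ on subtree $i$.

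Suppose there is no breach, and that for each $i$ no infection path stays inside subtree $i$ throughout stage $i$. We claim that the sweep succeeds. Let $U_i$ be the set of nodes which come after subtree $i$ in depth-first preorder, and let $U_0$ be the whole tree. Every node of $U_{i-1}$ lies in $X_i$, in subtree $i$, or in $U_i$. Moreover, all outside neighbors of subtree $i$ and of $U_i$ lie in $X_i$. So a path which lasts for the whole sweep, and is in $U_{i-1}$ when stage $i$ begins, must be in $U_i$ when it ends. The last set $U_{d^q}$ is empty, which proves the claim.

By induction and \eqref{eq:guard}, the sweep fails with probability at most
\[
d^q\beta+qd^q\cdot16\Delta\,d^{(j+2)q}\,d^{-(j+5)q}\le2d^q\beta=\tfrac12d^{-q}.
\]
Let $P_j$ consist of two such sweeps in a row. It can fail only if both do, which has probability at most $\frac14d^{-2q}=\beta$. This completes the induction.

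Our tree is a subgraph of the tree of depth $q^2$, so the restriction of $P_q$ cures it with probability at least $1-\beta$. The duration is at most $d^{q^2+3q}=N^{1+o(1)}$. At any time, at most $3q$ guards of each level $j$ are running. By the inequality of arithmetic and geometric means, $J_j\le(j+q+7)/2$. The budget is therefore at most
\[
1+\sum_{j=1}^q12\Delta\,qJ_jd^{J_j}=O(q^2d^q)=O(\Gamma(N)\log N).\qedhere
\]
\end{proof}

\end{document}
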